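\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\title{Exponential Filter Stability via the Common Part of Two Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a partially observed Markov process on Polish spaces with transition kernel $T$ and dominated measurement kernel $Q$. McDonald and Y\"uksel showed that, if the true prior is absolutely continuous with respect to a false one, each time step multiplies the expected total variation distance between the two filters by at most $(1-\delta(T))(2-\delta(Q))$, where $\delta$ is the Dobrushin coefficient. The filter is therefore exponentially stable when this factor is less than one. The proofs we know of split the error of the Bayesian update into two terms and treat each separately. In this paper, we give a simpler proof, which bounds both posteriors from below by one measure and then evaluates one integral. Absolute continuity is not needed, provided that the false filter skips any measurement to which it assigns zero likelihood. The proof also covers controlled models. A five-state example shows that no smaller function of $\delta(T)$ and $\delta(Q)$ can serve as the one-step factor.
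\end{abstract}

\section{Introduction}

A partially observed Markov process (POMP), or hidden Markov model, consists of a Markov chain that cannot be seen and a stream of noisy measurements of it. The non-linear filter is the conditional law of the current state given the measurements so far. It is computed by a recursion that starts from a prior, and the correct prior is seldom known. Filter stability asks whether a filter started from the wrong prior approaches the correct filter, and how quickly.

For dominated measurement kernels, McDonald and Y\"uksel \cite{MY} obtained a rate from two numbers, the Dobrushin coefficients of the transition and measurement kernels. Each step of the filter is a prediction followed by a Bayesian update. The prediction is linear and is handled by a classical inequality. The difficulty lies in the update, where the two filters are divided by different normalizing constants. Earlier proofs pay for this mismatch with a second error term.

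In this paper, we reprove their theorem without that term. We write the two priors as a common part plus two remainders. Both posteriors then lie above the reweighted common part divided by the \emph{larger} normalizing constant. As a result, their expected distance is controlled by the area under the maximum of two densities, those of the measurements generated by the two remainders. Each density has some area $\epsilon$, and their overlap is at least $\delta(Q)\epsilon$. The factor $2-\delta(Q)$ is then just inclusion--exclusion.

\subsection{Notation and Preliminaries}

The state space $\X$ and the measurement space $\Y$ are Polish, with their Borel sigma fields, and $\PP(\X)$ is the set of probability measures on $\X$. For a finite non-negative measure $a$, we write $|a|$ for its total mass and $K(a)=\int K(x,\cdot)\,a(dx)$ for its image under a probability kernel $K$. Inequalities between measures hold set by set, and $a\wedge b$ is the largest measure below both $a$ and $b$. The total variation distance is $\tv{\mu-\nu}=\sup_{\|f\|_\infty\le1}|\int f\,d\mu-\int f\,d\nu|$.

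We use two standard facts about probability measures $\mu,\nu$ on the same space. First, for any non-negative measure $m$,
\begin{equation}\label{eq:common}
\mu\ge m\ \text{ and }\ \nu\ge m\quad\Longrightarrow\quad\tv{\mu-\nu}\le2(1-|m|),
\end{equation}
because $\mu-m$ and $\nu-m$ are non-negative measures of mass $1-|m|$. Second, for the \emph{common part} $m=\mu\wedge\nu$ these two remainders are mutually singular, so that
\begin{equation}\label{eq:split}
\mu=m+a,\qquad\nu=m+b,\qquad|a|=|b|=\epsilon:=\tfrac12\tv{\mu-\nu}.
\end{equation}

Under the law $P^\mu$, the state $(X_n)_{n\ge0}$ is a Markov chain with transition kernel $T$ and $X_0\sim\mu$. Given the states, the measurements are independent with $Y_n\sim Q(X_n,\cdot)$. We write $Y_{[0,n]}=(Y_0,\dots,Y_n)$. The kernel $Q$ is \emph{dominated} if $Q(x,dy)=g(x,y)\lambda(dy)$ for a $\sigma$-finite measure $\lambda$ and a jointly measurable $g\ge0$. In that case
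\[
N^a(y)=\int_\X g(x,y)\,a(dx)
\]
is the $\lambda$-density of $Q(a)$, and in particular it is finite $\lambda$-almost everywhere. The Bayesian update of $\pi\in\PP(\X)$ is
\[
\psi(\pi,y)(dx)=\frac{g(x,y)\,\pi(dx)}{N^\pi(y)}\qquad\text{if }0<N^\pi(y)<\infty.
\]
Otherwise the measurement is skipped, that is, $\psi(\pi,y)=\pi$.

\begin{definition}\label{def:filter}
The filter with prior $\nu$ is given by $\pi_0^\nu=\psi(\nu,Y_0)$ and $\pi_{n+1}^\nu=\psi(T(\pi_n^\nu),Y_{n+1})$.
\end{definition}

By Bayes' rule, $\pi_n^\nu$ is a version of $P^\nu(X_n\in\cdot\mid Y_{[0,n]})$, and $P^\nu$-almost surely it skips no measurement. If $\mu\ll\nu$, as assumed in \cite{MY}, then $P^\mu\ll P^\nu$. The skipping rule then plays no role under $P^\mu$ either, and our filters agree almost surely with those of \cite{MY}.

\begin{definition}
The filter is exponentially stable in total variation in expectation, with coefficient $\alpha<1$, if for all $\mu\ll\nu$ and $n\ge0$,
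\[
E^\mu\big[\tv{\pi_{n+1}^\mu-\pi_{n+1}^\nu}\big]\le\alpha\,E^\mu\big[\tv{\pi_n^\mu-\pi_n^\nu}\big].
\]
\end{definition}

Section \ref{sec:lit} describes the earlier proofs and the ideas that we borrow. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}, and Section \ref{sec:control} carries it over to controlled models. In Section \ref{sec:app} we show that its constant is best possible, and Section \ref{sec:conc} concludes.

\section{Literature Review}\label{sec:lit}

A survey of filter stability can be found in \cite{CLvH}. Many quantitative results, such as those of \cite{LO}, use the Hilbert metric and require two-sided mixing bounds on a kernel. The theorem of \cite{MY} requires no such bounds. Its core is an estimate of the expected distance between two posteriors, and we know of two routes to that estimate.
\begin{enumerate}
\item \emph{Splitting the Bayes formula.} One adds and subtracts a measure built from the numerator of one posterior and the denominator of the other. Van Handel \cite[Lemma 4.2]{vH} obtained the factor $2$ in this way for additive measurement noise. McDonald and Y\"uksel \cite[Lemma 3.2]{MY} obtained $2-\delta(Q)$ by recognizing one of the two terms as a distance between measurement laws. Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite[Proposition 2.9 and Lemma 3.3]{GACM} give a streamlined version, for strictly positive bounded likelihoods on Euclidean spaces and without assuming $\mu\ll\nu$. They first establish a two-term pointwise bound, which is the total variation case of a norm inequality of Maligranda \cite{Mal}, and then integrate each term.

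\item \emph{Splitting the joint law.} One forms a hybrid law on $\X\times\Y$ from the true measurement marginal and the false posterior. The expected error is identified with the distance from this hybrid to the true joint law, and is split in two by passing through the false joint law. See \cite[Lemma 1]{LK} and \cite[Lemma 1]{ZL}. These papers bound the measurement term by data processing; using Dobrushin's inequality at that point gives $2-\delta(Q)$.
\end{enumerate}
Both routes produce a term on the state space and a term on the measurement space, each of which must be identified with a total variation distance.

Our proof starts instead from \eqref{eq:common} and \eqref{eq:split}, the decomposition behind maximal coupling \cite{Lin}. Updating a prior that is written as a main part plus a contamination is familiar from robust Bayesian analysis \cite{BB}. Overlaps have also been used in filtering, though for different statements. Boyen and Koller \cite{BK} use the overlap of the rows of a finite transition matrix to contract relative entropy, and Douc, Moulines and Ritov \cite{DMR} couple two copies of the chain conditioned on the measurements. Neither Theorem \ref{thm:main} nor the pointwise bound behind it is new (see Remark \ref{rem:compare}). Our contribution is the derivation.

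\section{Main Result}\label{sec:main}

We will use the Dobrushin coefficient in the form in which it is defined, as a guaranteed overlap.

\begin{definition}[\cite{Dob}]
The Dobrushin coefficient of a probability kernel $K$ from $S_1$ to $S_2$ is
\[
\delta(K)=\inf\sum_{i=1}^k\min\big(K(x,A_i),K(x',A_i)\big)\in[0,1],
\]
with the infimum taken over $x,x'\in S_1$ and finite measurable partitions $\{A_i\}_{i=1}^k$ of $S_2$.
\end{definition}

Every earlier proof of the theorem relies on Dobrushin's classical inequality. We state it in two forms, and include its proof so that nothing rests on a citation.

\begin{proposition}[Dobrushin \cite{Dob}]
For non-negative measures $a,b$ on $S_1$ of the same finite mass $\epsilon$, and for $\mu,\nu\in\PP(S_1)$,
\begin{align}
|K(a)\wedge K(b)|&\ge\delta(K)\,\epsilon,\label{eq:overlap}\\
\tv{K(\mu)-K(\nu)}&\le(1-\delta(K))\,\tv{\mu-\nu}.\label{eq:contract}
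\end{align}
\end{proposition}

\begin{proof}
We may assume $\epsilon>0$. Choose $A$ such that $K(a)\wedge K(b)$ equals $K(a)$ on $A$ and $K(b)$ on $A^c$. The partition $\{A,A^c\}$ gives $K(x,A)+K(x',A^c)\ge\delta(K)$ for all $x,x'$. Integrating against $a(dx)b(dx')/\epsilon$ proves \eqref{eq:overlap}. With the decomposition \eqref{eq:split}, both $K(\mu)$ and $K(\nu)$ lie above $K(m)+(K(a)\wedge K(b))$, whose mass is at least $1-\epsilon+\delta(K)\epsilon$. Now \eqref{eq:common} gives \eqref{eq:contract}.
\end{proof}

We turn to the Bayesian update. The integral below is the expected distance between the two posteriors when the measurement is generated from $\mu$.

\begin{lemma}\label{lem:bayes}
If $Q$ is dominated, then for all $\mu,\nu\in\PP(\X)$,
\[
\int_\Y\tv{\psi(\mu,y)-\psi(\nu,y)}\,N^\mu(y)\,\lambda(dy)\le(2-\delta(Q))\,\tv{\mu-\nu}.
\]
\end{lemma}

\begin{proof}
Write $\mu=m+a$ and $\nu=m+b$ as in \eqref{eq:split}, and let $c=\max(N^a,N^b)$. Both normalizing constants $N^\mu$ and $N^\nu$ are at most $N^m+c$. Hence, for almost every $y$ with $N^\mu(y)>0$, both posteriors lie above the measure
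\[
\frac{g(x,y)\,m(dx)}{N^m(y)+c(y)}.
\]
(If $N^\nu(y)=0$, this measure is zero.) Its mass is $N^m/(N^m+c)$, so \eqref{eq:common} gives
\begin{equation}\label{eq:point}
\tv{\psi(\mu,y)-\psi(\nu,y)}\le\frac{2c(y)}{N^m(y)+c(y)}\le\frac{2c(y)}{N^\mu(y)}.
\end{equation}
The integral in the lemma is therefore at most $2\int c\,d\lambda$. Since $c=N^a+N^b-\min(N^a,N^b)$, \eqref{eq:overlap} yields
\[
2\int_\Y c\,d\lambda=2\big(\epsilon+\epsilon-|Q(a)\wedge Q(b)|\big)\le(2-\delta(Q))\,2\epsilon=(2-\delta(Q))\,\tv{\mu-\nu}.\qedhere
\]
\end{proof}

\begin{theorem}[McDonald and Y\"uksel {\cite[Theorem 3.3]{MY}}, for $\mu\ll\nu$]\label{thm:main}
Let $Q$ be dominated, and let the filters be as in Definition \ref{def:filter}. For all $\mu,\nu\in\PP(\X)$ and $n\ge0$,
\[
E^\mu\big[\tv{\pi_{n+1}^\mu-\pi_{n+1}^\nu}\big]\le(1-\delta(T))(2-\delta(Q))\,E^\mu\big[\tv{\pi_n^\mu-\pi_n^\nu}\big].
\]
\end{theorem}

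\begin{proof}
Given $Y_{[0,n]}$, the measures $p=T(\pi_n^\mu)$ and $q=T(\pi_n^\nu)$ are fixed. Under $P^\mu$, the state $X_{n+1}$ has conditional law $p$, so $Y_{n+1}$ has conditional density $N^p$. By Lemma \ref{lem:bayes} and then \eqref{eq:contract},
\begin{align*}
E^\mu\big[\tv{\pi_{n+1}^\mu-\pi_{n+1}^\nu}\,\big|\,Y_{[0,n]}\big]&\le(2-\delta(Q))\,\tv{p-q}\\
&\le(2-\delta(Q))(1-\delta(T))\,\tv{\pi_n^\mu-\pi_n^\nu}.
\end{align*}
Taking expectations completes the proof.
\end{proof}

\begin{corollary}[{cf.\ \cite[Corollary 3.4]{MY}}]
Let $Q$ be dominated and set $\alpha=(1-\delta(T))(2-\delta(Q))$. For all $\mu,\nu\in\PP(\X)$ and $n\ge0$,
\[
E^\mu\big[\tv{\pi_n^\mu-\pi_n^\nu}\big]\le(2-\delta(Q))\,\alpha^n\,\tv{\mu-\nu}.
\]
If $\alpha<1$, the filter is exponentially stable with coefficient $\alpha$. This holds for every dominated $Q$ when $\delta(T)>\frac12$.
\end{corollary}

\begin{proof}
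The case $n=0$ is Lemma \ref{lem:bayes}, and Theorem \ref{thm:main} gives the induction step. The last claim follows from $\alpha\le2(1-\delta(T))$.
\end{proof}

\begin{remark}\label{rem:compare}
Since $2c=N^a+N^b+|N^\mu-N^\nu|$, the first bound in \eqref{eq:point} is numerically the same as the two-term bound of \cite[Proposition 2.9]{GACM}. Here it is read off from a common lower bound, and keeping it as one maximum leaves a single integral. The two posteriors are never subtracted from each other. Compared with the first route of Section \ref{sec:lit}, we need no intermediate measure, no estimate of the difference of the normalizing constants, and no separate treatment of two terms. Compared with the second, we need no measures on $\X\times\Y$, and no identities for the distance between joint laws that share a marginal or a conditional kernel.
\end{remark}

\begin{remark}
The pathwise statement of \cite[Remark 3.3]{MY} follows as well. If $\rho>0$ and $\rho\alpha<1$, the corollary shows that $\sum_n\rho^n\tv{\pi_n^\mu-\pi_n^\nu}$ has finite expectation. Its terms therefore tend to zero $P^\mu$-almost surely.
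\end{remark}

\section{Controlled Case}\label{sec:control}

Now let the transition kernel $T_u$ depend measurably on an action $u$ in a standard Borel space. An admissible policy $\gamma$ chooses $U_n$ as a measurable function of $(Y_{[0,n]},U_{[0,n-1]})$, possibly with independent randomization. Both filters receive the same measurements and actions, and are updated by $\pi_{n+1}=\psi(T_{U_n}(\pi_n),Y_{n+1})$. Let $\tilde\delta(T)=\inf_u\delta(T_u)$.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{MY}}]
Let $Q$ be dominated and set $\alpha=(1-\tilde\delta(T))(2-\delta(Q))$. For every admissible policy $\gamma$, all $\mu,\nu\in\PP(\X)$ and all $n\ge0$,
\[
E^{\mu,\gamma}\big[\tv{\pi_{n+1}^\mu-\pi_{n+1}^\nu}\big]\le\alpha\,E^{\mu,\gamma}\big[\tv{\pi_n^\mu-\pi_n^\nu}\big].
\]
In particular, if $\alpha<1$, the filter is exponentially stable uniformly over admissible policies.
\end{theorem}

\begin{proof}
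Condition on $(Y_{[0,n]},U_{[0,n]})$. The action $U_n$ carries no further information about $X_n$, so $X_{n+1}$ has conditional law $p=T_{U_n}(\pi_n^\mu)$. The proof of Theorem \ref{thm:main} now applies with $q=T_{U_n}(\pi_n^\nu)$ and $\delta(T_{U_n})\ge\tilde\delta(T)$.
\end{proof}

\section{An Application}\label{sec:app}

The proof of Lemma \ref{lem:bayes} suggests where to look for equality. The remainders should be small compared with the common part, and their measurement laws should overlap as little as $\delta(Q)$ allows. We use this to show that the constant in Theorem \ref{thm:main} cannot be lowered.

Fix $\theta,\eta\in[0,1]$, and let $\X=\{0,\pm1,\pm2\}$ and $\Y=\{0,\pm1\}$. The state $\pm2$ moves to $\pm1$ with probability $\theta$, and to $0$ otherwise. All other states move to $0$. The measurement is $0$ with probability $\eta$, whatever the state. With the remaining probability it equals the state if the state is $\pm1$, and is a fair random sign if not. Then $\delta(T)=1-\theta$ and $\delta(Q)=\eta$.

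For $0<s<\frac13$, take the mutually absolutely continuous priors
\[
\mu=(1-3s,\,2s,\,s),\qquad\nu=(1-3s,\,s,\,2s)\qquad\text{on the states }(0,2,-2).
\]
These three states have the same measurement law, so $\tv{\pi_0^\mu-\pi_0^\nu}=\tv{\mu-\nu}=2s$ almost surely. With $r=\theta s$, the two predictions are $(1-3r,2r,r)$ and $(1-3r,r,2r)$ on the states $(0,1,-1)$.

If $Y_1=0$, the update leaves them unchanged, at distance $2r$. If $Y_1=1$, both posteriors are supported on $\{0,1\}$, and they give the state $1$ the masses $4r/(1+r)$ and $2r/(1-r)$. Their distance is then $4r(1-3r)/(1-r^2)$. By symmetry the distance is the same if $Y_1=-1$. Therefore
\[
\frac{E^\mu\big[\tv{\pi_1^\mu-\pi_1^\nu}\big]}{E^\mu\big[\tv{\pi_0^\mu-\pi_0^\nu}\big]}
=\theta\Big(\eta+2(1-\eta)\frac{1-3r}{1-r^2}\Big)\ \xrightarrow[\,s\to0\,]{}\ \theta(2-\eta)=(1-\delta(T))(2-\delta(Q)).
\]
Thus the one-step constant is optimal for every pair of values of $\delta(T)$ and $\delta(Q)$. This does not make $\alpha<1$ necessary for the filters to merge: in this example they coincide from time $2$ on.

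\section{Conclusion}\label{sec:conc}

We have reproved the stability theorem of McDonald and Y\"uksel, for dominated measurement kernels, by following the mass that two filters have in common. The prediction step moves the overlap of the two remainders into the common part, which gives the factor $1-\delta(T)$. The Bayesian update costs, on average, at most the area under the maximum of their two measurement densities, which gives the factor $2-\delta(Q)$. The same argument covers controlled models, and the product of the two factors is the best one-step constant that depends only on the two coefficients.

\end{document}
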